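# LOWER BOUNDS FOR THE STOCHASTIC NEWTON–RAPHSON METHOD AT A FLAT ROOT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Anbar's process is a Robbins–Monro process whose steps are divided by a truncated least squares slope. It is efficient at a simple root. Here it is studied, for sub-Gaussian errors with positive densities, at a root of order $p>1$, where the minimax rate is $n^{-1/(2p)}$. The process is shown to miss this rate by a power of $n$. For a pure power the error is, with positive probability, at least of order $n^{-1/\Lambda}$, where $\Lambda>2p$ solves an explicit cubic. For other increasing functions with a root of order $p$, $\Lambda$ can be replaced by any positive number below $2+(p-1)\varphi^2$, where $\varphi$ is the golden ratio. If the lower truncation point is suitably tied to the spread of the design, this last exponent is sharp: a matching almost sure upper bound holds whenever the secant slopes at the root are nondecreasing in the distance, up to a constant factor.

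*AMS subject classification:* 62L20, 62L05.

*Key words and phrases:* Stochastic Approximation, Adaptive Robbins–Monro Procedure, Multiple Root, Rate of Convergence.

## 1. Introduction

The Newton–Raphson method converges quadratically at a simple zero and only linearly at a multiple one. This paper measures the corresponding loss for a stochastic version of the method.

Let $\theta$ be the zero of a function $M$ which is observed with error. Robbins and Monro (1951) approximated $\theta$ by $X_{n+1}=X_n-a_nY_n$, where $Y_n$ is the observation at $X_n$. By the work of Chung (1954) and Sacks (1958), the best gain of the form $A/n$ has $A=1/M'(\theta)$. Venter (1967) estimated this constant from paired observations. Anbar (1978) showed that the slope $b_n$ of the least squares line through $(X_1,Y_1),\dots,(X_n,Y_n)$ serves as well. His process is

$$X_{n+1}=X_n-Y_n/(n\hat b_n),\qquad \hat b_n=\min\{\beta_n,\max(\alpha_n,b_{n-1})\}.\tag{1}$$

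He proved its efficiency for suitable fixed truncation points when $M'(\theta)>0$. Lai and Robbins (1979, 1981) developed this theory under weaker conditions, still with a positive derivative.

Anbar's consistency theorem needs no derivative, and he remarked that it remains true with $\alpha_n=c_1n^{-\kappa}$, $0<\kappa<\frac12$. The process can therefore be run at a flat root, where $|M(x)|$ is of order $|x-\theta|^p$ with $p>1$. There the gains $A/n$ give only a logarithmic rate (Ljung, Pflug and Walk (1992), Theorem 8.2). The minimax rate is $n^{-1/(2p)}$, and bisection methods attain it up to logarithmic factors without knowing $p$ (Zhu, Chatterjee, Duchi and Lafferty (2016), Yu, Banerjee and Ritov (2025)). The last authors also treat averaged processes, but their table of known rates has no entry for (1) at a flat root.

Since $b_n$ decreases as the design enters the flat region, one may hope that (1) finds the right gain by itself. It does not. Let $\Lambda(p)$ be the largest root of

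$$\Lambda^3-(3p+1)\Lambda^2+p(p+4)\Lambda-2p=0,\tag{2}$$

and put

$$r(p)=\frac1{\Lambda(p)},\qquad \gamma=\varphi^{-2}=\frac{3-\sqrt5}2,\qquad r^*(p)=\frac1{2+(p-1)/\gamma}.\tag{3}$$

Both $r(p)$ and $r^*(p)$ are less than $1/(2p)$. For $p=3$ they are $0.1389$ and $0.1382$, against $0.1667$.

For sub-Gaussian errors with positive densities, Theorem 1 shows that at a pure power the error is at least of order $n^{-r(p)}$ with positive probability. Theorem 2 constructs increasing functions of order $p$ for which the exponent is arbitrarily close to $r^*(p)$. Both theorems cover every $\kappa$ in Anbar's remark. Theorem 3 gives the almost sure upper bound $n^{-r^*(p)+\varepsilon}$. It requires a mild condition on the secant slopes of $M$, and a lower truncation point in which $n$ is replaced by the spread of the design.

The lower bounds use the differential equation method of Ljung (1977), and the familiar principle that an attainable stable equilibrium is reached with positive probability (see Benaïm (1999)). The upper bound rests on two inequalities which the recursion nearly preserves.

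## 2. The results

Write $Y(x)=M(x)+Z(x)$ and $\lambda(x)=M(\theta+x)/x$. Given the past, $Z_n=Y_n-M(X_n)$ has the distribution of $Z(X_n)$. The following conditions will be used.

(M1) $M$ is measurable, $M(\theta)=0$, $0<\lambda(x)\le K_1$ for $x\ne0$, and $\inf_{\varepsilon<|x|<1/\varepsilon}\lambda(x)>0$ for every $0<\varepsilon<1$.

(M2) $\lambda(x)\le K_2\lambda(x')$ whenever $0<|x|\le|x'|\le1$.

(Z1) $\mathrm E\exp(tZ(x))\le\exp(K_3t^2)$ for all $t$ and $x$.

(Z2) Each $Z(x)$ has an everywhere positive density.

**Remark.** (M1) is what Anbar's consistency theorem asks of $M$. (M2) holds under his condition (M4), and whenever $|M(x)|$ lies between two multiples of $|x-\theta|^p$ for $|x-\theta|\le1$, $p\ge1$.

Let $X_1\neq\theta$ be a constant, and put $b_n=1$ as long as the least squares slope is undefined. Let

$$U_n=\sum_{i\le n}(X_i-X_{n+1}),\quad F_n=\sum_{i\le n}(X_i-X_{n+1})^2,\quad G_n=\sum_{i\le n}Y_i,\quad J_n=\sum_{i\le n}(X_i-X_{n+1})Y_i.$$

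In (1), $\{\beta_n\}$ is a nondecreasing numerical sequence with $0<c_1\le\beta_n=O(\log n)$. For some $0<\kappa<\frac12$, $\alpha_n$ is given by one of the rules

$$\text{(A)}\quad\alpha_n=c_1n^{-\kappa},\qquad\qquad\text{(B)}\quad\alpha_n=c_1\{\min(n,1+F_{n-1})\}^{-\kappa}.$$

Rule (A) is Anbar's. Under either rule the gains are predictable and lie between $1/(n\beta_n)$ and $n^{\kappa-1}/c_1$. Hence (M1) and (Z1) imply $X_n\to\theta$ a.s., by the theorem of Robbins and Siegmund (1971), as in Anbar's Theorem 1.

In the lemmas and proofs $\theta=0$, and by symmetry $X_1>0$. Direct computation gives

$$U_n-U_{n-1}=\frac{Y_n}{\hat b_n},\qquad F_n-F_{n-1}=\frac{U_n^2-U_{n-1}^2}n,\qquad J_n-J_{n-1}=\frac{G_n(U_n-U_{n-1})}n,\tag{4}$$

$$b_n=(nJ_n-U_nG_n)/(nF_n-U_n^2).\tag{5}$$

The lower bounds are taken up first. At stage $n$ write $X=X_{n+1}$, $b=b_n$, $u=U_n/n$, $S=F_n-nu^2$ and $e=G_n/n-bu$. Thus $e$ is the height of the fitted line at $X$. If $\hat b_{n+1}=b$ and $Y=Y_{n+1}$, the next increments are

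$$\begin{gathered}\Delta X=-\frac{Y}{(n+1)b},\qquad\Delta u=\frac{Y/b-u}{n+1},\qquad\Delta S=\frac{nu^2}{n+1},\\ \Delta b=-\frac{nu(Y-e)}{(n+1)(S+\Delta S)},\qquad\Delta(e+bu)=\frac{Y-e-bu}{n+1}.\end{gathered}\tag{6}$$

Define

$$\zeta_n=(T,P,k,Q)=\Big(\frac{nu^2}S,\ \frac{M(X)}{bu},\ \frac{M(X)}{bX},\ 1-\frac e{M(X)}\Big).$$

If $Y=M(X)$ and $XM'(X)/M(X)=p$, then to first order in $1/n$, and in the time $\log n$, (6) becomes

$$\begin{aligned}T'&=T(2P-1-T),& P'&=P(1-P-pk+TPQ),\\ k'&=k(TPQ-(p-1)k),& Q'&=(1-Q)(1-pk)-TQ.\end{aligned}\tag{7}$$

Denote the right side of (7) by $\mathbf f(\zeta,p)$.

The cubic (2) takes the values $-2p$, $p(p-1)$ and $-2p(p-1)^2$ at $0$, $1$ and $2p$. So for $p>1$ the root $\Lambda(p)$ is simple, is smooth in $p$, and exceeds $2p$. Passing to the limit in (2) gives

$$\lim_{p\downarrow1}\Lambda(p)=2,\qquad\lim_{p\to\infty}\Lambda(p)/p=1/\gamma.\tag{8}$$

**Lemma 1.** *Let $p>1$, $r=r(p)$ and $s=1-pr$. The point $\zeta(p)$ with coordinates $T=1-2r$, $P=1-r$, $k=r$, $Q=s/(T+s)$ is an equilibrium of* (7). *All eigenvalues of the Jacobian there have negative real parts.*

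**Proof.** Put $B=(p-1)r=P-s$. Equation (2) is equivalent to $B(T+s)=TPs$, that is, to $TPQ=B$. Hence $\zeta(p)$ is an equilibrium. The relative deviations $d_1,\dots,d_4$ of the four coordinates obey the linearized equations

$$\begin{aligned}d_1'&=2Pd_2-Td_1,& d_2'&=-Pd_2-pr\,d_3+B(d_1+d_2+d_4),\\ d_3'&=B(d_1+d_2+d_4-d_3),& d_4'&=-Td_1-(prT/s)d_3-(T+s)d_4.\end{aligned}$$

With $\Gamma=BprT/s$, the characteristic polynomial is

$$(z^2+Pz+B)(z+T)(z+T+s)-2PB(z-r)(z+s)+\Gamma(z+P)(z+T).$$

Using $2P=1+T$ and $s-r=T-B$, its coefficients are

$$\begin{aligned}a_3&=2P+2T-B,& a_2&=T(T-B)+Ts+P(2T+s)+\Gamma,\\ a_1&=(2P+T)Ts+2PB^2+\Gamma(P+T),& a_0&=P(T^2s+2Brs+\Gamma T).\end{aligned}$$

They are positive, since $B<TP<T$. As $4Pr<1$,

$$a_1-2a_0/P=s(T-4Br)+2PB^2+\Gamma r>0.$$

Also $B<TQ\le\frac12$, so that $2B^2<PT$. Therefore

$$a_3(a_2-Pa_3/2)\ge(2P+T)(PT/2+Ts+\Gamma)\ge a_1.$$

Together these give $a_1(a_2a_3-a_1)>a_0a_3^2$, which is the Routh–Hurwitz condition. ∎

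The next lemma lets the local order of $M$ vary slowly. Suppose that on some interval $(0,x_1]$

$$xM'(x)/M(x)=\pi(\log(1/x)),\qquad p_1\le\pi\le p_2,\qquad|\pi'|,|\pi''|\le\ell.\tag{9}$$

Put $\pi_n=\pi(\log(1/X_{n+1}))$ and $\Theta(x)=\int_x^{x_1}\Lambda(\pi(\log(1/y)))\,dy/y$. Given $n_0$ and $\delta$, let $\tau$ be the first $n\ge n_0$ at which one of the following inequalities fails:

$$nM(X_{n+1})^2\ge n^\delta,\qquad\alpha_{n+1}\le b_n\le\beta_{n+1}.\tag{10}$$

**Lemma 2.** *Assume* (Z1), *and let $1<p_1\le p_2$, $0<\delta<1$, $\eta>0$. There are positive $\ell,\eta',n_1$, depending only on these numbers and on $K_3$, with the following property. Suppose that* (9) *holds, $n_0\ge n_1$, $0<X_{n_0+1}<x_1/3$ and $|\zeta_{n_0}-\zeta(\pi_{n_0})|<\eta'$. Then with conditional probability at least $\frac12$, for all $n_0\le n\le\tau$,*

$$|\zeta_n-\zeta(\pi_n)|\le\eta,\qquad|\Theta(X_{n+1})-\Theta(X_{n_0+1})-\log(n/n_0)|\le1+\eta\log(n/n_0).\tag{11}$$

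*If $\pi\equiv p$, then $n^{r(p)}X_n$ has a finite positive limit a.s. on the part of this event where $\tau=\infty$.*

**Proof.** By Lemma 1 there is a positive definite matrix $H(p)$, smooth in $p$, with $H\mathbf f_\zeta+\mathbf f_\zeta^{\top}H=-I$ at $\zeta(p)$. Let $V_n$ be the quadratic form $H(\pi_n)$ evaluated at $\zeta_n-\zeta(\pi_n)$. Stop the process at $\tau$, or earlier if $X_{n+1}>2x_1/3$ or if $V_n$ exceeds a small constant $v_0$.

Suppose that $|Z_i|\le\log i$ for all $i>n_0$. By (Z1), this has probability tending to one as $n_0\to\infty$. Before stopping, (10) gives $|Z_{n+1}|/(nM(X_{n+1}))=O(n^{-(1+\delta)/2}\log n)$. Taylor's formula applied to (6) yields

$$\zeta_{n+1}-\zeta_n=n^{-1}\mathbf f(\zeta_n,\pi_n)+\xi_n.$$

Here and below, $\xi_n$ stands for a term of the form

$$q_nZ_{n+1}/(nM(X_{n+1}))+O(n^{-1-\delta}\log^2n),$$

with $q_n$ bounded and known at stage $n$. For small $v_0$ it follows that

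$$V_{n+1}\le(1-c/n)V_n+C\ell^2/n+\xi_n,\qquad\Theta(X_{n+2})-\Theta(X_{n+1})=n^{-1}(1+O(V_n^{1/2}))+\xi_n,\tag{12}$$

where $c>0$. The second relation uses $\Lambda(p)r(p)=1$.

The stopped martingale parts of the $\xi_n$ have variances $O(n^{-1-\delta})$. Hence all their partial sums from $n_0$ on are uniformly small, with probability tending to one. Iterating (12) and summing by parts gives

$$V_n\le V_{n_0}+C\ell^2/c+\max_{n_0\le m<n}\Big|\sum_{i=m}^{n-1}\xi_i\Big|.$$

This is less than $v_0$ if $\eta'$ and $\ell$ are small and $n_0$ is large. Summing the second relation in (12) then gives (11). Since $\Lambda>2$, (11) keeps $X_{n+1}$ below $2x_1/3$. So the process is not stopped before $\tau$.

If $\pi$ is constant, the term in $\ell$ is absent. The tails of $\sum\xi_i$ are a.s. $O(n^{-\delta/4})$, so iterating (12) from $[\sqrt n]$ gives $V_n=O(n^{-c'})$ for some $c'>0$. Hence $\Theta(X_n)-\log n$ converges. ∎

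Call the truncation *slack for $(p,r)$* if

$$(p-1)r<\kappa\ \text{ under rule (A)},\qquad(p-1)r<\kappa(1-2r)\ \text{ under rule (B)}.$$

This says that $\alpha_n$ is smaller than $X_n^{p-1}$ by a power of $n$ when $X_n\asymp n^{-r}$ and $F_n\asymp nX_n^2$. It must next be shown that the equilibrium can be reached.

**Lemma 3.** *Let the truncation be slack for $(p,r(p))$, and let $a,\eta>0$. For arbitrarily large $n_0$ there is a nonempty open set of values of $(Y_1,\dots,Y_{n_0})$ on which*

$$n_0^{-r(p)-\eta}<X_{n_0+1}<n_0^{-r(p)+\eta},\qquad|\zeta_{n_0}-\zeta(p)|<\eta,$$

*where $\zeta_{n_0}$ is computed with $M(x)=ax^p$.*

**Proof.** By continuity it suffices to find one such sequence with $X_2\ne X_1$. Any prescribed path is produced by $Y_n=n\hat b_n(X_n-X_{n+1})$. Take $p'$ so near $p$ that the truncation is slack for $(p',r(p'))$. Let $r,T,P,B,s$ be the constants of Lemma 1 for $p'$, and prescribe $X_{n+1}=(1-r/n)X_n$. Then all $Y_n$ are positive, $X_n\asymp n^{-r}$, $F_n\asymp n^T$, and

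$$n(U_{n+1}/U_n-1)\to P,\qquad w_n:=U_n^2/(nF_n)\to w:=T/(2P)<\tfrac12.$$

By (4), $\bar b_n=G_n/U_n$ is a weighted mean of $\hat b_1,\dots,\hat b_n$. Since $\alpha_n$ does not increase along this path, $\bar b_n\in[\alpha_{n+1},\beta_{n+1}]$. Thus $\hat b_{n+1}$ lies between $b_n$ and $\bar b_n$. Put $z_n=J_nU_n/(F_nG_n)$ and $\chi_n=\hat b_{n+1}/\bar b_n$. By (5),

$$\chi_n\ \text{ lies between }\ 1\ \text{ and }\ b_n/\bar b_n=(z_n-w_n)/(1-w_n).\tag{13}$$

By (4), $z_{n+1}$ is a decreasing function of $\chi_n$, and for bounded $\chi_n$

$$z_{n+1}-z_n=(P/n)\{w+(1-2w)z_n-\chi_nz_n+o(1+z_n)\}.\tag{14}$$

At $\chi_n=1$ the main part of the braces is $w(1-2z_n)$. With (13) this shows that $\liminf z_n\ge\frac12>w$ and $\limsup z_n<1$. So eventually $b_n<\bar b_n$, the upper truncation is inactive, and $b_n\asymp J_n/F_n$.

The braces in (14) are now at most $w+(1-2w)z_n-z_n(z_n-w)/(1-w)+o(1)$. This concave quadratic has exactly one positive zero. By the relation $B(T+s)=TPs$, the zero is $z^*=T/(2(T-B))$, and $(z^*-w)/(1-w)=s/P$. Hence $\limsup z_n\le z^*$. Since $J_{n+1}/J_n-1\sim wP/(nz_n)$, it follows that $J_n\ge n^{T-B-o(1)}$ and $b_n\ge n^{-B-o(1)}$. By slackness, the lower truncation is eventually inactive as well. Therefore

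$$z_n\to z^*,\qquad b_n/\bar b_n\to s/P,\qquad b_n=n^{-B+o(1)}.$$

Consequently $\zeta_n$, computed with $Y_{n+1}$ in place of $M(X_{n+1})$, tends to $\zeta(p')$. Moreover $Y_n/(aX_n^p)=n^{(p-p')r+o(1)}$.

Use $p'=p-\varepsilon$ up to a late stage at which this last ratio is large, and $p'=p+\varepsilon$ afterwards. All the factors $X_{n+1}/X_n$ equal $1-(r(p)+O(\varepsilon))/n$. So after the change, $U_n/(nX_n)$ and $w_n$ stay within $O(\varepsilon)$ of their limits for $p$. By (14) the same holds for $z_n$, and the truncation stays inactive. The ratio $Y_n/(aX_n^p)$ now tends to zero by vanishing relative steps. Choose $n_0+1$ as the stage at which it passes one. For small $\varepsilon$ this $n_0$ has the required properties. ∎

When the truncation is not slack under rule (A), a cruder argument applies.

**Lemma 4.** *Assume* (M1), (Z1), (Z2) *and rule* (A). *If $M(x)=O(|x|^p)$ at $0$ and $\kappa<(p-1)/(2p)$, then $\liminf n^{\kappa/(p-1)}X_n>0$ with positive probability.*

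**Proof.** Let $x_n=c_0n^{-\kappa/(p-1)}$ and $W_n=\sum_{i\ge n}Z_i/(i\hat b_i)$. The variance of $W_n$ is $O(n^{2\kappa-1})$, and $\frac12-\kappa>\kappa/(p-1)$. Apply (Z2), and then Kolmogorov's inequality on dyadic blocks. For large $n_0$ there is positive probability that $X_{n_0}\ge2x_{n_0}$ and $|W_n|\le x_n/2$ for all $n\ge n_0$.

The sequence $X_n'=X_n-W_n$ satisfies $X'_{n+1}=X'_n-M(X_n)/(n\hat b_n)$. For $x>0$, $M(x)$ is at most $\bar M(x)=C\min(x^p,x)$, which is increasing and Lipschitz. So if $X'_n\ge x_n$ and $c_0$ is small,

$$X'_{n+1}\ge X'_n-n^{\kappa-1}\bar M(2X'_n)/c_1\ge x_n-n^{\kappa-1}\bar M(2x_n)/c_1\ge x_{n+1}.$$

By induction $X_n\ge x_n/2$ for all $n\ge n_0$. ∎

**Theorem 1.** *Assume* (M1), (Z1) *and* (Z2). *Let $M(x)=a|x-\theta|^p\operatorname{sgn}(x-\theta)$ near $\theta$, where $a>0$ and $p>1$. If the truncation is slack for $(p,r(p))$, then with positive probability $n^{r(p)}(X_n-\theta)$ converges to a finite nonzero limit. Under rule* (A), *for every $0<\kappa<\frac12$,*

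$$\mathrm P\{\liminf n^{r(p)}|X_n-\theta|>0\}>0.$$

**Proof.** Let $r=r(p)$ and $\delta=(1-2pr)/2$. In the slack case, Lemma 3 and (Z2) show that the hypotheses of Lemma 2 hold with positive probability, for arbitrarily large $n_0$. Up to and including time $\tau$, (11) gives

$$b_n\asymp M(X_{n+1})/X_{n+1},\qquad F_n\asymp nX_{n+1}^2,\tag{15}$$

and $X_{n+1}=n^{-r+O(\eta)}$. For small $\eta$ and large $n_0$ these relations imply (10). Hence $\tau=\infty$, and Lemma 2 gives the limit. Under rule (A), the remaining case $\kappa\le(p-1)r$ follows from Lemma 4. ∎

A worse example is obtained by letting $M$ alternate between nearly linear stretches and stretches of very high order.

**Theorem 2.** *Assume* (Z1) *and* (Z2). *Use rule* (A) *with any $0<\kappa<\frac12$, or rule* (B) *with $\gamma<\kappa<\frac12$. Fix $X_1$, $\theta$ and the truncation constants. For every $p>1$ and $\varepsilon>0$ there is an increasing $M$ which satisfies* (M1) *and* (M2), *with $|M(x)|\asymp|x-\theta|^p$ near $\theta$, such that*

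$$\mathrm P\{|X_n-\theta|\ge n^{-r^*(p)-\varepsilon}\ \text{for all large }n\}>0.$$

**Proof.** Write $r^*=r^*(p)$. Under rule (A) with $\kappa\le(p-1)r^*$, apply Lemma 4 to a function which is a pure power near $0$. In all other cases the truncation is slack for $(p,r^*)$, because $(p-1)r^*=\gamma(1-2r^*)$.

Write $p=(1-\omega)p_1+\omega p_2$ with $1<p_1<p<p_2$. By (8), as $p_1\downarrow1$ and $p_2\to\infty$,

$$(1-\omega)\Lambda(p_1)+\omega\Lambda(p_2)\to2+(p-1)/\gamma=1/r^*.$$

Hence there is a smooth periodic function $\pi^0$, with range $[p_1,p_2]$ and mean $p$, for which the mean $1/\bar r$ of $\Lambda(\pi^0)$ is as near $1/r^*$ as desired. Choose it so that $\bar r<r^*+\varepsilon/2$ and the truncation is slack for $(p,\bar r)$. Note that $2p\bar r<1$.

Let $p_0=p_1$ under rule (A) and $p_0=p_2$ under rule (B). By (8), it can also be arranged that the truncation is slack for $(p_0,r(p_0))$. Fix a positive $\delta$ below $1-2p\bar r$ and $1-2p_0r(p_0)$, and then a small $\eta$. Stretch $\pi^0$ until its first two derivatives are bounded by the $\ell$ of Lemma 2, and shift it so that $\pi^0(0)=p_0$. These operations do not change its means.

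Apply Lemma 3 to $x^{p_0}$ with accuracy $\min(\eta,\eta')$, and let $x_0$ be a resulting value of $X_{n_0+1}$. Define $M$ on $(0,1]$ by

$$M(x_0)=x_0^{p_0},\qquad xM'(x)/M(x)=\pi^0(\log(x_0/x)).$$

Put $M(x)=xM(1)$ for $x>1$, and make $M$ odd. Since $\pi^0>1$ has mean $p$, this function has the stated properties.

By (Z2), the hypotheses of Lemma 2 hold with positive probability. For $n_0\le n\le\tau$ and $y=n/n_0$, (11) gives (15) and

$$X_{n+1}\asymp n_0^{-r(p_0)+O(\eta)}y^{-\bar r+O(\eta)},\qquad M(X_{n+1})\asymp n_0^{-p_0r(p_0)+O(\eta)}y^{-p\bar r+O(\eta)}.$$

The constant factors do not depend on $n_0$, and the constants in $O(\eta)$ depend only on $p_1$ and $p_2$. By the choice of $\delta$ and the two slackness conditions, each of

$$n^{1-\delta}M(X_{n+1})^2,\qquad b_n/\alpha_{n+1},\qquad1/b_n$$

is at least a constant times a positive power of $n$. For large $n_0$ this forces $\tau=\infty$. Then $X_n\ge n^{-\bar r-O(\eta)}$ for all large $n$, which proves the theorem. ∎

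It remains to show that $r^*(p)$ cannot be lowered. From here on (M1), (Z1) and rule (B) are in force. Let

$$D_n=1+\max_{i\le n}F_i,\qquad R_n=\sum_{i\le n}X_i^2.$$

The estimates hold along almost every path as $N\to\infty$, uniformly in all indices up to $N$. The letter $L$ denotes a bound of the form $C(\log N)^C$. The positive constants $C,c$ may depend on the path and may change from line to line. Since $X_n$ is bounded, $F_n\le Cn$.

If $\{h_i\}$ is a fixed predictable sequence of at most polynomial growth, then a.s., for all large $N$ and all $m\le n\le N$,

$$\Big|\sum_{i=m}^nh_iZ_i\Big|\le(\log N)\Big(N^{-4}+\sum_{i=m}^nh_i^2\Big)^{1/2}.\tag{16}$$

Indeed, by the exponential supermartingale from (Z1), the probability that $|\sum h_iZ_i|>t$ and $\sum h_i^2\le v$ is at most $2\exp(-t^2/(4K_3v))$. Sum over $m$, $n$ and $O(\log N)$ dyadic values of $v$, and apply the Borel–Cantelli Lemma. In particular $|Y_i|\le L$.

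**Lemma 5.** *Fix $\delta>0$. For $n\le N$ the following hold.*

(i) *For $i\le n+1$, $X_{n+1}$ is within $\epsilon_i=LD_n^\kappa i^{-1/2}$ of the interval with endpoints $0$ and $X_i$.*

(ii) *If $D_n\ge N^\delta/2$, then $F_n\ge(1-o(1))D_n$, and*

$$|X_{n+1}|\le N^{-c}(D_n/n)^{1/2}\quad\text{or}\quad U_n\operatorname{sgn}X_{n+1}\ge-N^{-c}(nD_n)^{1/2}.\tag{17}$$

(iii) *$|G_n|\le L(nD_n)^{1/2}$, $|J_n|\le LD_n^2$ and $|F_n^{1/2}-F_{n-1}^{1/2}|\le LD_{n-1}^\kappa$.*

**Proof.** (i) Write $X_{l+1}=(1-d_l)X_l-Z_l/(l\hat b_l)$. By (M1), $0\le d_l\le1$ beyond a fixed index. Iterate from $i$ and sum by parts. The distance in question is at most $\max_{i\le m\le n}|\sum_{l=m}^nZ_l/(l\hat b_l)|$. Now use (16) and $1/\hat b_l\le D_{l-1}^\kappa/c_1$. For the finitely many smaller $i$, the assertion follows from boundedness.

(ii) Suppose $X=X_{n+1}>0$; the other sign is symmetric. If $X>\epsilon_i$, then $X-X_i\le\epsilon_i$ by (i). Otherwise $X(X-X_i)\le\epsilon_i|X-X_i|$. Summing and using Schwarz's inequality gives

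$$-XU_n\le LD_n^\kappa(n^{1/2}X+D_n^{1/2}).$$

Since $LD_n^{\kappa-1/2}\le N^{-3c}$ for some $c>0$, this implies (17).

Next choose $i\le n$ with $F_i=D_n-1$, and let $d=X_{i+1}-X_{n+1}$. Then

$$F_n\ge F_i+2U_id+id^2,\qquad|U_i|\le(iD_n)^{1/2}.$$

Apply (17) at stage $i$, together with (i). In the first case of (17), $d=o((D_n/i)^{1/2})$. In the second, after multiplication by $\operatorname{sgn}X_{i+1}$, one has $d\ge-o((D_n/i)^{1/2})$ and $U_i\ge-o((iD_n)^{1/2})$. In both cases $2U_id+id^2\ge-o(D_n)$.

(iii) Consider a block $m\le i\le\min(2m,n)$ with $m\ge2$. The triangle inequality over the first $m-1$ design points gives

$$(m-1)^{1/2}|X_m-X_{i+1}|\le F_{m-1}^{1/2}+F_i^{1/2}.$$

So until $X_i$ first vanishes or changes sign, $\sum|M(X_i)|/(i\hat b_i)\le L(D_n/m)^{1/2}$. From then on $|M(X_i)|\le2K_1\epsilon_m$, by (i). Since $\hat b_i\le L$, the sum of $|M(X_i)|$ over the block is at most $L(mD_n)^{1/2}$. Summing over dyadic blocks and using (16) bounds $G_n$.

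The same estimates, applied to $J_n=\sum(G_{i-1}+Y_i)Y_i/(i\hat b_i)$, give $|J_n|\le LD_n^{1+\kappa}$. Finally, $|F_n^{1/2}-F_{n-1}^{1/2}|\le n^{1/2}|X_{n+1}-X_n|\le LD_{n-1}^\kappa$. ∎

Under (M1) and (M2), and because the path is bounded,

$$\lambda(x)(R_n-nx^2)\le C\sum_{i\le n}X_iM(X_i),\qquad0<|x|\le1.\tag{18}$$

To see this, keep only the terms with $|X_i|\ge|x|$.

Put $\rho=2(1-\gamma)$. Since $\gamma^2-3\gamma+1=0$, one has $\rho-1=\gamma\rho/2$. Therefore

$$\rho(1-2\gamma w)(1-w)-(1-\rho w)=2\gamma\rho(w-\tfrac12)^2\ge0\quad\text{for all }w.\tag{19}$$

This is where the golden ratio enters the upper bound. Fix $0<\eta<1/10$, and let $\mathcal B(n,K)$ denote the pair of inequalities

$$J_n\le KF_n^{1-\gamma},\qquad|G_n|\le KF_n^{-\gamma}\{\rho|U_n|+\eta(nF_n)^{1/2}\}.$$

**Lemma 6.** *Assume also* (M2) *and $\kappa\ge\gamma$. Let $N$ be large, $K\ge N^\delta$, $F_\nu\ge N^\delta/2$ and $\nu<n\le\min(2\nu,N)$. Suppose that $F_i\le2F_\nu$ for $\nu\le i<n$. Then $\mathcal B(\nu,K)$ implies $\mathcal B(n,(1+3\eta)K)$.*

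**Proof.** Let $\vartheta=1+3\eta$ and $h=KF_\nu^{-\gamma}$. For $\nu\le i\le n$ put

$$t_i=\frac i\nu,\quad f_i=\frac{F_i}{F_\nu},\quad v_i=\frac{U_i}{(\nu F_\nu)^{1/2}},\quad g_i=\frac{G_i}{h(\nu F_\nu)^{1/2}},\quad j_i=\frac{J_i}{hF_\nu}.$$

By Lemma 5, $D_n\le3F_\nu$, $1-o(1)\le f_i\le2+o(1)$ and $|v_i|\le(t_if_i)^{1/2}\le2+o(1)$. It suffices to prove that at $i=n$

$$j_i\le\vartheta f_i^{1-\gamma}-\eta+o(1),\qquad|g_i|\le\vartheta\rho|v_i|f_i^{-\gamma}+\eta+o(1).\tag{20}$$

These inequalities hold at $i=\nu$.

By symmetry let $X_{\nu+1}\ge0$. If the first alternative of (17) holds at $\nu$, put $\sigma=\nu$. Otherwise $v_\nu\ge-o(1)$. In that case let $\sigma$ be the first $i\in(\nu,n]$ with $X_{i+1}\le0$, or $n$ if there is none.

Consider first the steps $\nu<i\le\sigma$. Here $a_i=M(X_i)/(\hat b_i(\nu F_\nu)^{1/2})$ is positive. The increments of $v_i$ and $g_i$, and the coefficients of $Z_i$ in them, are $O(N^{-c}\nu^{-1/2})$. By (16), $v_i=v_\nu+\sum_{\nu<l\le i}a_l+o(1)$. Thus

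$$v_i\ge-o(1),\qquad\sum_{\nu<i\le\sigma}a_i\le2+o(1).$$

Define

$$\Phi_i=j_i-\vartheta f_i^{1-\gamma},\qquad\Psi_i^\pm=\pm g_i-\vartheta\rho v_if_i^{-\gamma}.$$

Then $\Phi_\nu\le-3\eta$ and $\Psi_\nu^\pm\le\eta+o(1)$. Work up to the first index, if any, at which $\Phi_i>0$ or $|g_i|>10$. By (4) and Taylor's formula, over any interval of steps,

$$\Delta\Phi=\sum a_i\Psi^+_{i-1}/t_i+o(1),\tag{21}$$

$$\Delta\Psi^\pm=\sum a_i\Big\{\pm\frac{\hat b_i}h-\vartheta\rho f_{i-1}^{-\gamma}\Big(1-\frac{2\gamma v_{i-1}^2}{t_if_{i-1}}\Big)\Big\}+o(1).\tag{22}$$

The second order terms total $O(N^{-2c})$. The terms linear in $Z_i$ are $o(1)$ by (16), applied to the coefficients of $Z_i$ in the expansions of $G_i$, $J_i$, $F_i^{1-\gamma}$ and $U_iF_i^{-\gamma}$.

Since $v_{i-1}^2\le t_if_{i-1}$ and $2\gamma<1$, the braces in (22) are negative for $\Psi^-$. For $\Psi^+$ they are nonpositive whenever $\Psi^+_{i-1}\ge0$. To verify this, suppress the index $i-1$ and let $w=v^2/(tf)$. One has $w<1$, because by Lemma 5(iii) $F_{i-2}>0$, so the design points are not all equal.

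If $v\ge0$, then (5), $\Phi\le0$, $\Psi^+\ge0$ and (19) give

$$\frac bh=\frac{tj-vg}{tf-v^2}\le\vartheta f^{-\gamma}\frac{1-\rho w}{1-w}\le\vartheta\rho f^{-\gamma}(1-2\gamma w).$$

If $v<0$, then $v=o(1)$ and $b/h\le\vartheta f^{-\gamma}+o(1)$. The last bound again holds, as $\rho>1$. Finally $\alpha_i/h\le CF_\nu^{\gamma-\kappa}/K=o(1)$. Since $\hat b_i\le\max(\alpha_i,b_{i-1})$, the claim follows.

Apply (22) from $\nu$ for $\Psi^-$. For $\Psi^+$, apply it from the last index at which $\Psi^+$ was negative, or from $\nu$ if there is none. This gives $\Psi_i^\pm\le\eta+o(1)$. Then (21) gives $\Phi_i\le-3\eta+2\eta+o(1)$, and also $|g_i|\le4$. So the stopping index does not occur, and (20) holds at $\sigma$.

Now suppose $\sigma<n$. By Lemma 5(i),

$$|X_i|\le x_0:=N^{-c}(F_\nu/\nu)^{1/2},\qquad\sigma<i\le n+1.$$

Hence $v_n-v_\sigma=o(1)$, $f_n-f_\sigma=o(1)$ and $R_\sigma\sim F_\sigma$. Use the identity

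$$\sum_{l\le i}X_lY_l=J_i+X_{i+1}G_i.\tag{23}$$

At $i=\sigma$, together with (20) and (16), it shows that $\sum_{l\le\sigma}X_lM(X_l)\le ChF_\nu$. By (18), $\lambda(x)\le Ch$ for $0<|x|\le x_0$. Therefore

$$|G_n-G_\sigma|\le Ch\nu x_0+L\nu^{1/2},\qquad\Big|\sum_{\sigma<i\le n}X_iY_i\Big|\le Ch\nu x_0^2+L(1+\nu^{1/2}x_0).$$

The first bound gives $g_n-g_\sigma=o(1)$. The second, with (23), gives $j_n-j_\sigma=o(1)$. Thus (20) holds at $n$. ∎

**Theorem 3.** *Assume* (M1), (M2), (Z1) *and rule* (B) *with $\gamma\le\kappa<\frac12$. Let $0<x_n\le1$ satisfy*

$$nx_n^2\,\lambda(x_n)^{1/\gamma}\ge n^{\varepsilon_0}\tag{24}$$

*for some $\varepsilon_0>0$ and all large $n$. Then $X_{n+1}-\theta=O(x_n)$ and $\sum_{i\le n}(X_i-\theta)^2=O(nx_n^2)$ a.s. In particular, if $|M(x)|\ge a|x-\theta|^p$ near $\theta$, with $a>0$ and $p>1$, then for every $\varepsilon>0$*

$$X_n-\theta=O(n^{-r^*(p)+\varepsilon})\quad\text{a.s.}$$

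**Proof.** Let $A=1+R_N+NX_{N+1}^2$, so that $F_N\le2A$.

Suppose that $F_\nu\ge N^\delta$ for some $\nu\le N$, and take the first such $\nu$. By Lemma 5(iii), $F_\nu\le2N^\delta$ and $\mathcal B(\nu,N^{3\delta})$ holds. Divide $[\nu,N]$ into intervals, ending each when the index has doubled, when $F$ has more than doubled, or at $N$. By Lemma 5(ii) and $D_N\le CN$, there are at most $4\log N$ intervals, and Lemma 6 applies to each. Hence $\mathcal B(N,N^{3\delta+12\eta})$ holds. If there is no such $\nu$, Lemma 5(iii) bounds $J_N$ and $G_N$ directly.

In either case (23) and (16) give

$$\sum_{i\le N}X_iM(X_i)\le CN^{3\delta+12\eta}A^{1-\gamma}.\tag{25}$$

Lemma 5(i), used for $N/2\le i\le N$, gives $NX_{N+1}^2\le CR_N+LD_N^{2\kappa}$. By Lemma 5(ii), $D_N\le C(N^\delta+A)$. As $2\kappa<1$, it follows that

$$A\le C(R_N+N^\delta).\tag{26}$$

Choose $\delta$ and $\eta$ with $3\delta+12\eta<\gamma\varepsilon_0$. Since $\lambda\le K_1$, (24) implies $Nx_N^2\ge N^\delta$ for large $N$. If $R_N\ge2Nx_N^2$, then (18), (25) and (26) give

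$$\lambda(x_N)R_N^\gamma\le CN^{3\delta+12\eta},$$

which contradicts (24) for large $N$. Hence $R_N<2Nx_N^2$ eventually, and (26) bounds $X_{N+1}$. For the last assertion take $x_n=n^{-r^*(p)+\varepsilon}$ with $\varepsilon$ small. ∎

Theorems 2 and 3 together determine the worst case under (Z1), (Z2) and rule (B), for every $\gamma<\kappa<\frac12$. Among functions which satisfy (M1) and (M2) and have a root of order $p$, $r^*(p)$ is the supremum of the exponents that can be guaranteed. The secant slope thus enters (24) with the power $\varphi^2=2.618\ldots$, where the minimax rate would require the power $2$. It is not settled here whether the limit in Theorem 1 exists with probability one, or what the exact worst case is under rule (A).
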